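# ON THE NUMBER OF CONSTRAINTS AN $l_\infty$ PENALTY SQP SUBPROBLEM MUST KEEP WHEN THE WORKING SET IS CHOSEN BEFORE THE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $l_\infty$ penalty SQP algorithm studied by Liu, the subproblem may omit any constraint that is not most violated, and its matrix is chosen afterwards. The known convergence theorem allows arbitrary bounded, uniformly positive definite matrices, but it eventually keeps every constraint. We ask how many constraints have to be kept. Consider $C^1$ problems in $n\ge3$ variables that satisfy the extended Mangasarian–Fromovitz constraint qualification, and let $\theta$ be the backtracking factor. Let $q(n,\theta)$ be the least number of constraints, beyond the most violated ones, with which some selection rule makes every accumulation point of every bounded run a KKT point, for all such matrices. We prove that $q(n,\theta)\le (C/\theta)^{(n-2)/2}$, regardless of the total number of constraints and of the conditioning of the matrices. For $\theta\le1/144$ this is sharp up to the absolute constant $C$. For every fixed $\theta$ we obtain $q(n,\theta)=e^{\Theta(n)}$. The exponential lower bound already holds for strongly convex quadratic programs, with matrices within any prescribed distance of the exact Hessian. In contrast, $n+1$ additional constraints suffice if the matrix is known before the selection.

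*AMS Mathematics Subject Classification:* 90C30, 90C55, 65K05, 52A27.

*Key words and phrases:* Sequential quadratic programming, working set, $l_\infty$ penalty function, global convergence, approximation by polytopes.

## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$

with continuously differentiable $f,g_i:R^n\to R$. Put $p(x)=\max\{0,g_1(x),\dots,g_m(x)\}$. At an iterate $x^k$, the SQP algorithm of Liu [4], which follows the pattern of Solodov's method [9], solves

$$\begin{array}{ll}\min&\langle f'(x^k),d\rangle+\frac12\langle H^kd,d\rangle+\beta_kt\\ \text{s.t.}&g_i(x^k)+\langle g_i'(x^k),d\rangle\le t,\quad i\in I_k,\qquad t\ge0.\end{array}\tag{2}$$

It then backtracks on $f+\beta_kp$ with a factor $\theta\in(0,1)$. The working set $I_k$ is subject only to

$$I(x^k)\subset I_k\subset\{1,\dots,m\},\qquad I(x)=\{i\ge 1\mid g_i(x)=p(x)\}.\tag{3}$$

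The matrix $H^k$ is chosen after $I_k$, and is subject only to the following condition.

**(A)** *The matrices $H^k$ are symmetric, and $\rho_2E\succeq H^k\succeq\rho_1E$ for all $k$ and some $\rho_2\ge\rho_1>0$.*

The purpose of (3) is to make the subproblem small. However, the convergence theorem [4, Theorem 2.7] assumes $I_k=\{1,\dots,m\}$ for all large $k$. This leads to our question: *how small can the working sets be, if convergence is still to hold for every sequence of matrices satisfying (A)?*

Descent methods that see too few pieces of a max function can converge to nonstationary points. See Wolfe [11] and, for inexact line searches, Asl and Overton [1]. The classical remedy keeps all nearly active constraints [8], and their number may be $m$. The closest work to ours is that of Zhou and Tits [12] on minimax problems, continued by Lawrence and Tits [3]. They retain the maximizers, the indices with positive multipliers, and an index that cut the last step. With sparse multipliers, this takes $O(n)$ indices besides the maximizers. Their methods also control the matrix: it is left unchanged after a short step cut by an omitted index. Without such control, we know of no earlier bound depending only on the dimension and the line search, and of no lower bound valid for all selection rules.

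By a *rule* we mean any prescription for $I_k$ that satisfies (3). It may use the whole problem and the whole past of the run, but not $H^k$. It has *size at most $q$* if $|I_k\setminus I(x^k)|\le q$ always. It is *safe* in dimension $n$ if, for every $m$, every problem (1), every starting point and every sequence satisfying (A), all accumulation points of a bounded run $\{x^k\}$ are KKT points. Let $q(n,\theta)$ be the least size of a safe rule. The other parameters of the algorithm are fixed arbitrarily, and our bounds do not depend on them.

As in [4], *every problem is assumed to satisfy the extended Mangasarian–Fromovitz constraint qualification (EMFCQ): for each $x\in R^n$ there is a vector $v$ with $\langle g_i'(x),v\rangle<0$ for all $i\in\{1,\dots,m\}$ such that $g_i(x)\ge0$.*

We prove that, for $n\ge3$,

$$\Big(\frac1{144\,\theta}\Big)^{(n-2)/2}\le q(n,\theta)\le\Big(\frac C\theta\Big)^{(n-2)/2}.\tag{4}$$

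Here the upper bound holds for all $\theta\in(0,1)$ and the lower bound for $\theta\le1/144$. For $n\ge3$ and all $\theta\in(0,1)$ we also prove

$$\exp\Big(\frac{\theta^2(1-\theta)^2(n-1)}{2304}\Big)-2\le q(n,\theta)\le Cn^3\theta^{-n}\Big(1+n\ln\frac1\theta\Big).\tag{5}$$

Thus $q(n,\theta)$ is finite, although $m$ and $\rho_2/\rho_1$ are unrestricted. For fixed $\theta$ it is exponential in $n$. In particular, for this algorithm, working sets of polynomial size are possible only if the matrix and the selection are coordinated in some way, as they are in [12].

Section 2.1 states the algorithm and describes how it can fail. Section 2.2 constructs a safe rule, and Section 2.3 gives two families of problems that prove the lower bounds. Section 3 contains some remarks.

We use the following notation.

— $\|\cdot\|$ is the Euclidean or spectral norm, $E$ is the identity matrix, and $1/0=+\infty$. The letter $C$ denotes absolute constants.

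— We set $g_0\equiv0$. For the current penalty parameter $\beta$ and $i=0,\dots,m$, we write

$$\phi_i=f+\beta g_i,\qquad\psi=\max_i\phi_i=f+\beta p,\qquad s_i=\psi-\phi_i\ge0.$$

— We call $s_i$ the *slack* of $i$, and put $A(x)=\{i\in\{0,\dots,m\}\mid s_i(x)=0\}$.

## 2. Main results

### 2.1. The algorithm

**Algorithm 1** ([4]).

*Initial.* Fix $x^0\in R^n$, $\beta_0,\delta_1,\delta_2>0$, $\sigma\in(0,1/2)$ and $\theta\in(0,1)$. Put $k=0$.

*Step 1.* Select $I_k$ satisfying (3), and then $H^k$. Let $(d^k,t^k)$ solve (2), with multipliers $\mu_i^k$ for $i\in I_k$ and $\nu^k$ for $t\ge0$. Put $\mu_i^k=0$ for the omitted constraints.

*Step 2.* Stop if $(d^k,t^k)=(0,0)$.

*Step 3.* Put $D_k=\beta_k(p(x^k)-t^k)-\langle f'(x^k),d^k\rangle-\frac12\langle H^kd^k,d^k\rangle$. Let $\gamma_k$ be the largest $\gamma\in\{1,\theta,\theta^2,\dots\}$ with

$$\psi(x^k+\gamma d^k)\le\psi(x^k)-\sigma\gamma D_k,\tag{6}$$

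and put $x^{k+1}=x^k+\gamma_kd^k$.

*Step 4.* Put $\beta_{k+1}=\beta_k+\delta_2$ if $\beta_k<\min\{\|d^k\|^{-1},\|\mu^k\|_1+\delta_1\}$, and $\beta_{k+1}=\beta_k$ otherwise. Increase $k$ and return to Step 1.

The multipliers are nonnegative, vanish on inactive constraints of (2), and satisfy

$$f'(x^k)+H^kd^k+\sum_i\mu_i^kg_i'(x^k)=0,\qquad\|\mu^k\|_1+\nu^k=\beta_k.\tag{7}$$

Multiplying the first equation by $d^k$ and using complementarity gives

$$D_k\ge\tfrac12\langle H^kd^k,d^k\rangle.\tag{8}$$

The constraints of (2) and the definition of $D_k$ give

$$\langle\phi_i'(x^k),d^k\rangle\le s_i(x^k)-D_k,\qquad i\in I_k\cup\{0\}.\tag{9}$$

Since $A(x^k)\subset I_k\cup\{0\}$, the line search is finite. A stop in Step 2 occurs only at a KKT point. In Sections 2.1 and 2.2 we therefore consider a bounded infinite run satisfying (A).

The first lemma is essentially [4, Lemma 2.5]. We include a short proof.

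**Lemma 2.1.** *The parameter $\beta_k$ is eventually constant, and $\{d^k\}$ is bounded.*

*Proof.* Suppose that $\beta_k$ is increased infinitely often. Along those iterations, $\beta_k\to\infty$, $d^k\to0$ and $\beta_k-\delta_1<\|\mu^k\|_1\le\beta_k$. Pass to a subsequence with $x^k\to\bar x$ and $\mu^k/\beta_k\to\bar\mu\ne0$. By (7), $\sum_i\bar\mu_ig_i'(\bar x)=0$. If $\bar\mu_i>0$, then $g_i(x^k)+\langle g_i'(x^k),d^k\rangle=t^k\ge0$ for large $k$ in the subsequence, so $g_i(\bar x)\ge0$. This contradicts EMFCQ. The boundedness of $\{d^k\}$ now follows from (7) and (A). □

We say that the run *jams at $\bar x$* if $x^k\to\bar x$, $\gamma_k\to0$ and $\liminf\|d^k\|>0$. In that case $\liminf D_k>0$ by (8). A trapping argument of a classical type (cf. [7]) shows that this is the only way to fail.

**Lemma 2.2.** *If an accumulation point $\bar x$ is not a KKT point, then the run jams at $\bar x$.*

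*Proof.* Suppose that $x^k\to\bar x$ and $d^k\to0$ along a subsequence. Since $\beta_k$ is eventually constant, Step 4 gives $\nu^k\ge\delta_1$, and hence $t^k=0$, for large $k$ in it. By (3), $p(x^k)=O(\|d^k\|)$, so $\bar x$ is feasible. The multipliers are bounded. Taking limits in (7) and in the complementarity conditions shows that $\bar x$ is a KKT point, a contradiction.

Hence there are $r,c>0$ such that $\|d^k\|\ge c$ whenever $k$ is large and $\|x^k-\bar x\|\le r$. For large $k$, (6) and (8) give

$$\psi(x^k)-\psi(x^{k+1})\ge\tfrac12\sigma\rho_1\|d^k\|\,\|x^{k+1}-x^k\|,\tag{10}$$

so $\psi(x^k)$ decreases to $\psi(\bar x)$. Take a late iterate with $\|x^k-\bar x\|<r/2$ and $\psi(x^k)-\psi(\bar x)<\sigma\rho_1cr/4$. By (10) and induction, the subsequent path stays within distance $r$ of $\bar x$ and has length at most $r/2$. The three assertions follow. □

**Lemma 2.3.** *Suppose that the run jams at $\bar x$, and put $\alpha_k=\gamma_k/\theta$. For every large $k$ there is $j\in A(\bar x)$ with*

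$$\phi_j(x^k+\alpha_kd^k)>\psi(x^k)-\sigma\alpha_kD_k.\tag{11}$$

*This index violates the inequality in (9).*

*Proof.* For large $k$, the step $\alpha_k\le1$ was tried and rejected. The trial points tend to $\bar x$, so the maximum defining $\psi$ at them is eventually attained in $A(\bar x)$. This gives (11). If $j$ satisfied (9), the left side of (11) would be at most $\psi(x^k)-\alpha_kD_k+o(\alpha_k)$. This is impossible for large $k$. □

**Corollary 2.4.** *(i) If $(d^k,t^k)$ satisfies all $m$ linearized constraints for infinitely many $k$, then every accumulation point of $\{x^k\}$ is a KKT point. In particular, it suffices that $I_k=\{1,\dots,m\}$ infinitely often.*

*(ii) If $I_k$ is allowed to depend on $H^k$, the same conclusion can be obtained with $|I_k\setminus I(x^k)|\le n+1$ for all $k$.*

*Proof.* At the iterations in (i), the inequality in (9) holds for every index. Lemmas 2.2 and 2.3 give the claim.

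For (ii), solve (2) with all constraints. By (7), $-H^kd^k$ is a convex combination of the vectors $\phi_i'(x^k)$ belonging to active constraints of (2), with $i=0$ standing for $t\ge0$. By Carathéodory's theorem, $n+1$ of them suffice. Keeping these and $I(x^k)$ does not change the solution, so (i) applies. □

### 2.2. Global convergence with working sets of bounded size

We use two results on approximation by polytopes. Let $Y$ be a finite set whose convex hull $P$ has dimension at most $l$, where $l\ge1$, and let $c$ be the centroid of $P$. Then there is $Z\subset Y$ with

$$(1-\epsilon)P+\epsilon c\subset\operatorname{conv}Z,\tag{12}$$

and $Z$ can be chosen to satisfy either of the following bounds.

**(F1)** $|Z|\le C^l\epsilon^{-(l-1)/2}$, for $0<\epsilon<1/2$ (Naszódi, Nazarov and Ryabogin [6]).

**(F2)** $|Z|\le Cl^2\epsilon^{-l}(1+l\ln(1/\epsilon))$, for $0<\epsilon<1$ (Naszódi [5, Theorem 1.2]).

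The cited theorems provide points of $P$. We have replaced each of them by at most $l+1$ points of $Y$, using Carathéodory's theorem.

Let $(a_i)_{i\in J}$ be a nonempty finite family in $R^n$. A *guard* for it consists of a set $S\subset J$ and a convex combination $c=\sum_{i\in J}\lambda_ia_i$ such that, for all $w\in R^n$ and $\xi>0$,

$$\langle a_i,w\rangle\ge\xi\ \ \forall i\in S\quad\Longrightarrow\quad\langle(1-\theta)a_j+\theta c,w\rangle\ge\tfrac34\xi\ \ \forall j\in J.\tag{13}$$

The factor $3/4$ leaves room in the radial direction, and this saves one dimension in the next lemma.

**Lemma 2.5.** *For $n\ge3$, every nonempty finite family in $R^n$ has a guard with*

$$|S|\le\min\big\{C^n\theta^{-(n-2)/2},\ Cn^2\theta^{-n}(1+n\ln(1/\theta))\big\}.$$

*Proof.* Let $P$ be the convex hull of the family. The inclusion (12) with $\epsilon\le\theta$ implies (13). So (F2) gives the second bound, and (F1) with $\epsilon=\theta/3$ gives the first when $\dim P<n$. It remains to prove the first bound when $\dim P=n$.

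*Choice of the center.* The function $c\mapsto\operatorname{vol}(P\cap(2c-P))$ vanishes outside $P$ and has integral $2^{-n}(\operatorname{vol}P)^2$. Hence, as in [10], there is $c\in P$ such that $U=(P-c)\cap(c-P)$ has volume at least $2^{-n}\operatorname{vol}P$.

Let $|\cdot|$ be the norm with unit ball $U$, and let $|\cdot|_*$ be its dual. In (13) we may assume $|w|_*=1$. Since $c+U\subset P$, we have $\langle c,w\rangle\ge\min_j\langle a_j,w\rangle+1$. It therefore suffices to choose $S$ so that the hypothesis of (13) implies

$$\langle a_j,w\rangle\ge\tfrac34\xi-\theta\qquad\forall j\in J.\tag{14}$$

*A covering.* We cover $P$ by the ball $\{|a|\le\theta/2\}$ and by balls $z+rU$ with $|z|\ge8r$.

For $P\cap\{|a|\ge1\}$, take $r=1/8$ and a maximal $r$-separated set of centers. The sets $z+U/16$ have disjoint interiors and lie in $P+(P-c)/16$, so there are at most $34^n$ centers. For each shell $\{2^{-i}\le|a|\le2^{1-i}\}$ with $i\ge1$ and $2^{1-i}>\theta/2$, take $r=2^{-i-3}$. Volume comparison gives at most $33^n$ centers. All these radii exceed $\theta/32$.

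*Selection.* If the ball $\{|a|\le\theta/2\}$ contains members of the family, put one of them in $S$. Then (14) holds for all of them.

For any other ball $z+rU$, choose $v$ with $|v|_*=1$ and $\langle z,v\rangle=|z|$. For $a$ in the ball, put

$$b(a)=\frac{\langle a,v\rangle}{|z|-r}\in\Big[1,\frac43\Big],\qquad\pi(a)=\frac a{b(a)}.$$

The points $\pi(a)$ lie in a hyperplane. Moreover $|a-\pi(a)|\le2r$, so they form a set of diameter at most $6r$.

Apply (F1) to the projected members of the family, with $l=n-1$ and $\epsilon=\theta/(100r)<1/2$. We obtain at most $C^n(r/\theta)^{(n-2)/2}$ indices such that every projected member is within $\theta/2$ of the convex hull of the selected projections. Put these indices in $S$.

Under the hypothesis of (13), the selected projections satisfy $\langle\pi(a_i),w\rangle\ge\frac34\xi$. Hence $\langle\pi(a_j),w\rangle\ge\frac34\xi-\theta/2$ for every $a_j$ in the ball. Multiplication by $b(a_j)$ gives (14).

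Finally, since $n\ge3$,

$$|S|\le1+34^nC^n\theta^{-(n-2)/2}\sum_{i\ge0}2^{-i/2},$$

which proves the first bound. □

We shall see that a run cannot jam at $\bar x$ if it eventually always keeps a fixed guard for the gradients indexed by $A(\bar x)$. The rule must achieve this without knowing $\bar x$ or any rate of convergence.

For $a=(a_0,\dots,a_m)\in(R^n)^{m+1}$, let $K(a)$ be the least positive integer with the following property. Whenever $a_i$ lies in the affine hull of a subfamily, it is an affine combination of that subfamily with coefficients of $l_1$-norm at most $K(a)$. There are finitely many subfamilies, so $K(a)$ is finite. Put

$$e_k(a)=K(a)\max_i\|a_i-\phi_i'(x^k)\|.$$

**Rule G.** The rule keeps a tolerance $\varepsilon_k$, with $\varepsilon_0=1$, and a record $(a,M)$, where $M\subset\{0,\dots,m\}$. With each record we fix, for every nonempty $J\subset M$, a guard for $(a_i)_{i\in J}$ from Lemma 2.5. We denote its set by $S(J)$ and its weights by $\lambda^J$.

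*(G1)* Keep the record if

$$\{i\mid s_i(x^k)\le\varepsilon_k\}\subset M\subset\{i\mid s_i(x^k)\le3\varepsilon_k\},\qquad e_k(a)\le2\varepsilon_k.\tag{15}$$

Otherwise, and for $k=0$, renew it as follows. Put $M=\{i\mid s_i(x^k)\le2\varepsilon_k\}$, and choose $a$ with the least $K(a)$ subject to $e_k(a)\le\varepsilon_k$. This is possible because the exact gradients satisfy the last condition.

*(G2)* List $M$ in order of increasing slack. For $l=0,\dots,n$, let $B_l$ be the shortest initial segment whose vectors $a_i$ have an affine hull $F_l$ of dimension $l$, if such a segment exists. Put

$$r_l=\max_{i\in B_l}s_i(x^k),\qquad M_l=\{i\in M\mid a_i\in F_l\},\qquad A_l=\{i\in M\mid s_i(x^k)\le\sqrt{r_l}\}.$$

Let $I_k$ consist of $I(x^k)$ and the nonzero indices in all the sets $S(M_l)$ and $S(A_l)$.

*(G3)* After (2) has been solved, put $\varepsilon_{k+1}=\varepsilon_k$ if

$$100\,\varepsilon_k(1+\|d^k\|)\le D_k,\tag{16}$$

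and $\varepsilon_{k+1}=\varepsilon_k/2$ otherwise.

The choice of $I_k$ uses neither $H^k$ nor $\rho_1,\rho_2$. Condition (15) always holds after (G1).

**Lemma 2.6.** *Suppose that a run with Rule G jams at $\bar x$. Then the tolerance and the record are eventually constant, (16) holds for all large $k$, and $A(\bar x)\subset M$.*

*Proof.* The ratio $D_k/(1+\|d^k\|)$ is eventually bounded away from zero. So the tolerance is halved only finitely often, and (16) holds from then on. Let $\varepsilon$ be its final value, and put $\bar a=(\phi_i'(\bar x))_i$.

Suppose that the record is renewed at a sufficiently late iteration $k$. Then $e_k(\bar a)\le\varepsilon$, so the new record has $K(a)\le K(\bar a)$. For every $k'\ge k$,

$$e_{k'}(a)\le\varepsilon+K(\bar a)\max_i\|\phi_i'(x^{k'})-\phi_i'(x^k)\|\le2\varepsilon,$$

and $|s_i(x^{k'})-s_i(x^k)|<\varepsilon$ for all $i$. Thus (15) persists, and there is no further renewal. The inclusion $A(\bar x)\subset M$ follows from (15). □

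A guard need not prevent short steps. Instead, it forces a weighted mean of the slacks to grow during each such step.

**Lemma 2.7.** *In the setting of Lemma 2.6, let $\varepsilon$ and $(a,M)$ be the final tolerance and record. Let $J$ be a fixed set with $A(\bar x)\subset J\subset M$ and $S(J)\subset I_k\cup\{0\}$ for all large $k$. Then $\Psi_J=\sum_{i\in J}\lambda_i^Js_i$ satisfies, for all large $k$,*

$$\Psi_J(x^{k+1})-\Psi_J(x^k)\ge20\,\varepsilon\|x^{k+1}-x^k\|>0.\tag{17}$$

*Proof.* Put $w=-d^k$ and $\phi=\sum_{i\in J}\lambda_i^J\phi_i$, so that $\Psi_J=\psi-\phi$. By (9), (15) and (16),

$$\langle a_i,w\rangle\ge D_k-3\varepsilon-2\varepsilon\|d^k\|\ge0.97D_k,\qquad i\in S(J).$$

Let $j\in A(\bar x)$ be the index from Lemma 2.3. Applying (13), and then (15) and (16) again, we get

$$\langle(1-\theta)\phi_j'(x^k)+\theta\phi'(x^k),w\rangle\ge\big(\tfrac34\cdot0.97-0.02\big)D_k=0.7075D_k.$$

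Since $x^{k+1}=x^k+\theta\alpha_kd^k$, continuity of the gradients and (11) give

$$\begin{aligned}\psi(x^{k+1})\ge\phi_j(x^{k+1})&\ge\psi(x^k)-\sigma\alpha_kD_k+(1-\theta)\alpha_k\langle\phi_j'(x^k),w\rangle+o(\alpha_k),\\ \phi(x^{k+1})&=\phi(x^k)-\theta\alpha_k\langle\phi'(x^k),w\rangle+o(\alpha_k).\end{aligned}$$

Subtract the second relation from the first. Since $\sigma<1/2$ and $\liminf D_k>0$, for large $k$ we obtain

$$\Psi_J(x^{k+1})-\Psi_J(x^k)\ge\alpha_kD_k/5\ge20\,\varepsilon\gamma_k\|d^k\|.\qquad\square$$

We can now prove the upper bounds. One of the guards $S(M_l)$ yields an error bound for the unknown limit. The square root in (G2), a device borrowed from Facchinei, Fischer and Kanzow [2], then identifies $A(\bar x)$.

**Theorem 2.8.** *Let $n\ge3$, let EMFCQ and (A) hold, and let Algorithm 1 use Rule G. If $\{x^k\}$ is bounded, then each of its accumulation points is a KKT point of (1). Consequently, the upper bounds in (4) and (5) hold for every $\theta\in(0,1)$.*

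*Proof.* Suppose not. By Lemma 2.2, the run jams at a point $\bar x$. Put $A=A(\bar x)$, and let $\varepsilon$ and $(a,M)$ be the final tolerance and record. Let $F$ be the affine hull of $(a_i)_{i\in A}$, and put $l=\dim F$ and $K=K(a)$.

The slacks indexed by $A$ tend to zero, and all the others have positive limits. Hence, for large $k$, the set $A$ is an initial segment of the list in (G2). It follows that $B_l\subset A$, $F_l=F$ and $r_l\to0$. In particular, $M_l$ eventually equals the fixed set $J=\{i\in M\mid a_i\in F\}$, which contains $A$. Summing (17) gives

$$\Psi_J(\bar x)-\Psi_J(x^k)\ge20\,\varepsilon\|x^k-\bar x\|.\tag{18}$$

Fix a large $k$. By the definition of $K$, there are numbers $b_j$, $j\in B_l$, with

$$\sum_{i\in J}\lambda_i^Ja_i=\sum_{j\in B_l}b_ja_j,\qquad\sum_jb_j=1,\qquad\sum_j|b_j|\le K.$$

Put $\chi=\sum_jb_j\phi_j-\sum_i\lambda_i^J\phi_i$. Then $\Psi_J=\chi+\sum_jb_js_j$.

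By (15) and continuity, there is a ball around $\bar x$, independent of $k$, on which $\|\phi_i'-a_i\|\le5\varepsilon/(2K)$ for all $i$. On this ball,

$$\|\chi'\|\le(K+1)\frac{5\varepsilon}{2K}\le5\varepsilon.$$

Since $s_j(\bar x)=0$ for $j\in B_l$, we conclude that

$$\Psi_J(\bar x)-\Psi_J(x^k)\le5\varepsilon\|x^k-\bar x\|+Kr_l.$$

Comparison with (18) gives $\|x^k-\bar x\|\le Kr_l/(15\varepsilon)$.

The slacks are locally Lipschitz, so $s_i(x^k)=O(r_l)$ for $i\in A$. Since $r_l\to0$, we obtain $A_l=A$ for all large $k$. Lemma 2.7 therefore applies also to the set $A$. Thus $\Psi_A(x^k)$ is nonnegative and eventually strictly increasing. But it tends to $\Psi_A(\bar x)=0$, a contradiction.

Rule G uses at most $2(n+1)$ guards, so Lemma 2.5 gives the stated bounds. □

### 2.3. Two families of test problems

Let $\omega_1,\dots,\omega_m$ be unit vectors in $R^{n-1}$, let $L\ge1$, and let $e$ be the first coordinate vector of $R^n$. Write the points of $R^n$ as $x=(u,y/L)$, with $u\in R$ and $y\in R^{n-1}$. Both lower bounds use the strongly convex quadratic program

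$$\min\ f(x)=\tfrac12\|x+e\|^2\quad\text{s.t.}\quad g_i(x)=L\big(u+\langle\omega_i,y\rangle\big)\le0,\quad i=1,\dots,m.\tag{19}$$

EMFCQ holds with the vector $-e$. The only KKT point is $-e$, where no constraint is active. The Hessian of the Lagrangian is $E$.

Put $h(y)=\max_i\langle\omega_i,y\rangle$, and fix $\kappa\in(0,1)$. For $\tau>0$ and $y,y^+\in R^{n-1}$, put $v=(y^+-y)/\tau$. We call $(\tau,y^+)$ a *move from $y$ against the index set $I$* if

(a) $\|v\|\le1/\kappa$, and $\langle\omega_i,v\rangle\le1-\kappa$ for all $i\in I$;

(b) $h(y^+)\le h(y)$;

(c) $h(y+\tau v/\theta)\ge h(y)+(1+\kappa)\tau/\theta$.

Given $\eta\in(0,1/4]$, we take

$$L=\max\Big\{\frac2{\kappa\eta},\frac3{\kappa\beta_0}\Big\},\qquad\delta=\min\Big\{\frac\eta6,\frac{\theta\kappa}4\Big\}.$$

**Lemma 2.9.** *Let $x^k=(u,y/L)$, and let $(\tau,y^+)$ be a move from $y$ against $I_k$. Suppose that $\|y\|,\|y^+\|\le\delta$ and $\delta<u-\tau<u\le2\delta$. Let $\gamma$ be the integer power of $\theta$ for which $c=\tau/\gamma\in(\theta,1]$. Then there is a symmetric $H^k$ with $\|cH^k-E\|\le\eta$ for which Algorithm 1 gives $x^{k+1}=(u-\tau,y^+/L)$.*

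*Proof.* Put $d=c(-1,v/L)$. Since $\|x^k\|\le\eta/2$ and $\|v\|/L\le\eta/2$, we have

$$\|cf'(x^k)+d\|\le c\eta\le\eta\|d\|.$$

Hence there is a symmetric matrix $N$ with $\|N\|\le\eta$ and $Nd=-cf'(x^k)-d$. A scalar multiple of a reflection or of $E$ will do. Put $H^k=(E+N)/c$. Then

$$H^kd=-f'(x^k),\qquad H^k\succeq\tfrac34E,\qquad\langle H^kd,d\rangle\le2c.$$

We have $0<p(x^k)=L(u+h(y))\le3L\delta<Lc\kappa$. By (a),

$$g_i(x^k)+\langle g_i'(x^k),d\rangle\le p(x^k)-Lc\kappa<0,\qquad i\in I_k.$$

So $(d,0)$ solves (2), with $\mu^k=0$. Since $\beta_k\ge\beta_0$,

$$D_k=\tfrac12\langle H^kd,d\rangle+\beta_kp(x^k)\le2\beta_kLc.$$

As $\tau<1$, we have $\gamma\le1$. At the step $\gamma$, the function $f$ does not increase, because $H^k\succeq\frac34E$. By (b), $p$ decreases by at least $L\tau=Lc\gamma$. Thus $\psi$ decreases by at least $\gamma D_k/2$, and (6) holds.

At the step $\gamma/\theta$, the function $f$ decreases by at most $2\tau/\theta$. By (c), $\beta_kp$ increases by at least $\beta_0L\kappa\tau/\theta\ge3\tau/\theta$. So $\psi$ exceeds $\psi(x^k)$ at this step and, by convexity, at every longer step. Therefore $\gamma_k=\gamma$. □

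In the two constructions below, $H^k$ is defined inductively from $I_k$. Since a rule is a function of the past, this defines one fixed sequence of matrices on which the rule fails.

**Problem 1 (nearly orthogonal vectors).** Put $\zeta=\theta(1-\theta)/24$, and let

$$2\le m\le\exp\big((n-1)\zeta^2/4\big).$$

Choose the vectors in (19) so that $|\langle\omega_i,\omega_j\rangle|\le\zeta$ for $i\ne j$. Such vectors exist: by Hoeffding's inequality, independent normalized random sign vectors violate this condition with probability at most $m(m-1)\exp(-(n-1)\zeta^2/2)<1$.

**Theorem 2.10.** *Let $\theta\in(0,1)$ and $\eta\in(0,1/4]$. There are a value of $L$ and a starting point for Problem 1 with the following property. Suppose that a rule omits at least one constraint whenever $I(x^k)$ is a singleton. Then there are symmetric matrices with $\|H^k-E\|\le\eta$ for which the iterates converge to an infeasible point. Consequently, the lower bound in (5) holds.*

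*Proof.* Put $b=(\sqrt\theta-\theta)/3$ and $\kappa=b\sqrt\theta/2$. Then $\kappa<1/2$ and $\zeta\le b\sqrt\theta/4$. Define

$$R_k=\theta^{k_0+k/2}/b,\qquad\tau_k=\theta^{k_0+\lceil k/2\rceil},$$

where the integer $k_0$ is so large that $R_0\le\delta$ and $\sum_k\tau_k<\delta$. Note that $b\sqrt\theta R_k\le\tau_k\le bR_k$.

Start from $u_0=2\delta$ and $y^0=R_0\omega_1$. Suppose that $y^k=R_k\omega_{j_k}$ and $u_k=2\delta-\sum_{i<k}\tau_i$. Then $I(x^k)=\{j_k\}$, so the rule omits some index $j\ne j_k$. Put $y^{k+1}=R_{k+1}\omega_j$. We check that $(\tau_k,y^{k+1})$ is a move against $I_k$.

First, $\|v\|\le2R_k/\tau_k\le1/\kappa$. For $i\ne j$ we have $\langle\omega_i,v\rangle\le2\zeta R_k/\tau_k\le1/2$. This proves (a). Condition (b) says that $R_{k+1}\le R_k$. For (c),

$$\Big\langle\omega_j,\ y^k+\frac{\tau_kv}\theta\Big\rangle\ge\frac{(\sqrt\theta-\zeta)R_k}\theta=R_k+\frac{(3b-\zeta)R_k}\theta\ge h(y^k)+\frac{2\tau_k}\theta.$$

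Since $\tau_k$ is an integer power of $\theta$, Lemma 2.9 applies with $c=1$ and continues the induction. The iterates converge to a point $(\bar u,0)$ with $\bar u>\delta$, which is infeasible.

Every rule of size at most $m-2$ satisfies the hypothesis, so $q(n,\theta)\ge m-1$. Taking the largest admissible $m$ proves the lower bound in (5). If no $m\ge2$ is admissible, that bound is trivial. □

All the multipliers $\mu^k$ vanish in this run. So a rule that keeps only the maximizers, the indices with positive multipliers and one index that cut the last step has at most two indices. When used in Algorithm 1 without control of the matrices, it fails on Problem 1 for $m\ge3$.

**Problem 2 (a nearly circular cone).** Let $n\ge3$ and $\theta\le1/144$. In (19), take a maximal family of unit vectors with $\langle\omega_i,\omega_j\rangle\le1-16\theta$ for $i\ne j$.

**Theorem 2.11.** *There are a value of $L$ and a starting point for Problem 2 with the following property. For every rule of size less than $(144\,\theta)^{-(n-2)/2}$, there are symmetric matrices with $\frac5{4\theta}E\succeq H^k\succeq\frac34E$ for which the iterates converge to an infeasible point. Consequently, the lower bound in (4) holds for $n\ge3$ and $\theta\le1/144$.*

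*Proof.* By maximality, the spherical caps of angular radius $\alpha=\arccos(1-16\theta)$ around the $\omega_i$ cover the unit sphere. In particular, $h(y)\ge\frac89\|y\|$. We have $\alpha<\pi/6$. Since $\sin t\ge3t/\pi$ on $[0,\pi/6]$ and $2\sin^2(\alpha/2)=16\theta$, we also have $\alpha\le6\sqrt\theta$.

Let $y\ne0$. Consider the caps that meet the cap of radius $\pi/6$ around $-y/\|y\|$. Their centers satisfy

$$\langle\omega_j,y\rangle\le-\|y\|/2.\tag{20}$$

By comparison of areas, their number is at least

$$\frac{\int_0^{\pi/6}\sin^{n-3}t\,dt}{\int_0^\alpha\sin^{n-3}t\,dt}\ge(2\alpha)^{-(n-2)}\ge(144\,\theta)^{-(n-2)/2}.$$

None of these indices attains $h(y)$. Hence, at an iterate $(u,y/L)$, the rule omits some $j$ satisfying (20).

Take $\kappa=4\theta$ and $\eta=1/4$, and put

$$y^+=y+\tfrac12\|y\|\omega_j,\qquad\tau=\tfrac12(1-8\theta)\|y\|.$$

Then $v=\omega_j/(1-8\theta)$, so $\|v\|\le1/\kappa$. For $i\ne j$,

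$$\langle\omega_i,v\rangle\le\frac{1-16\theta}{1-8\theta}\le1-\kappa.$$

This proves (a). By (20), $0<\|y^+\|\le\frac{\sqrt3}2\|y\|\le h(y)$, which proves (b). For (c),

$$h(y+\tau v/\theta)-h(y)\ge\frac{\|y\|}{2\theta}-2\|y\|=\frac{(1-4\theta)\|y\|}{2\theta}\ge\frac{(1+\kappa)\tau}\theta.$$

Start from $u_0=2\delta$ and any $y^0$ with $\|y^0\|=\delta/4$, and make this move at every iteration. The norms $\|y^k\|$ decrease geometrically, and $\sum_k\tau_k<4\|y^0\|=\delta$. Thus Lemma 2.9 applies at each step and gives the stated matrix bounds. The limit is again a point $(\bar u,0)$ with $\bar u>\delta$. □

## 3. Concluding remarks

The order of the two choices in Step 1 has a large effect on the worst case. If the matrix comes first, $n+1$ constraints beyond the most violated ones suffice. If the working set comes first, the required number is $e^{\Theta(n)}$ for each fixed $\theta$.

Finer backtracking can reduce this number. For $\theta\ge1/2$, the bounds (5) show that $q(n,\theta)$ is polynomial in $n$ when $1-\theta=O(\ln n/n)$, and superpolynomial when $(1-\theta)^2n/\ln n\to\infty$. We have not located the transition between these ranges.

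Our results concern the size of the subproblem. Rule G inspects all constraint gradients, and we make no claim that it is cheap to implement. The lower bounds concern the whole class (A), and they do not assert the failure of any particular quasi-Newton update.

## References

1. A. Asl and M. L. Overton, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions*, Optim. Methods Softw. **35**(2020), 223-242.
2. F. Facchinei, A. Fischer and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim. **9**(1998), 14-32.
3. C. T. Lawrence and A. L. Tits, *Feasible sequential quadratic programming for finely discretized problems from SIP*, in Semi-Infinite Programming (R. Reemtsen and J.-J. Rückmann, eds.), Kluwer, 1998, 159-193.
4. B. Liu, *On the global convergence of a modified sequential quadratic programming algorithm for nonlinear programming problems with inequality constraints*, J. Appl. Math. & Informatics **29**(2011), 1395-1407.
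5. M. Naszódi, *Approximating a convex body by a polytope using the epsilon-net theorem*, Discrete Comput. Geom. **61**(2019), 686-693; arXiv:1705.07754.
6. M. Naszódi, F. Nazarov and D. Ryabogin, *Fine approximation of convex bodies by polytopes*, Amer. J. Math. **142**(2020), 809-820; arXiv:1705.01867.
7. E. Polak, *Optimization: Algorithms and Consistent Approximations*, Springer, 1997.
8. B. N. Pshenichnyj, *The Linearization Method for Constrained Optimization*, Springer, 1994.
9. M. V. Solodov, *On the sequential quadratically constrained quadratic programming methods*, Math. Oper. Res. **29**(2004), 64-79.
10. S. K. Stein, *The symmetry function in a convex body*, Pacific J. Math. **6**(1956), 145-148.
11. P. Wolfe, *A method of conjugate subgradients for minimizing nondifferentiable functions*, Math. Programming Study **3**(1975), 145-173.
12. J. L. Zhou and A. L. Tits, *An SQP algorithm for finely discretized continuous minimax problems and other minimax problems with many objective functions*, SIAM J. Optim. **6**(1996), 461-487.
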